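# One Integration by Parts: A Short Proof that MPPI Contracts on Quadratic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Predictive Path Integral control (MPPI) improves a control sequence by averaging Gaussian samples with exponential weights. The main theorem of Yi, Pan, He, Qu and Shi (2024) gives the rate at which this update contracts on a convex quadratic cost. The proofs known to us either evaluate two Gaussian integrals or identify the reweighted distribution by completing a square. We show that neither step is needed. One integration by parts gives a linear equation for the limiting update, and multiplying that equation by one matrix gives the cost bound. The proof allows singular cost and covariance matrices and yields almost sure convergence. One display of the original theorem is false as printed. We give counterexamples and prove its sharp corrected form.

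## 1. Introduction

Sampling-based Model Predictive Control (MPC) is widely used in robotics and model-based reinforcement learning, because it needs only simulated trajectories and these can be computed in parallel. A standard method of this kind is MPPI (Williams et al., 2016, 2017). Yi et al. (2024, Theorem 1) analyzed one MPPI step on a quadratic cost in the limit of infinitely many samples. Their contraction rate depends on the temperature $\lambda$, the sampling covariance $\Sigma$ and the cost matrix $D$, and it is the basis of their algorithm CoVO-MPC.

However, the existing proofs compute more than the theorem asks for. The theorem concerns a mean, whereas the proofs find a normalizing constant or an entire distribution. Since the gradient of a quadratic cost is affine, the mean satisfies an equation of its own, which can be derived directly. This note makes three contributions.

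- We prove the contraction theorem from the law of large numbers and one integration by parts. No Gaussian integral is evaluated, no square is completed, and neither $\Sigma$ nor $D$ is inverted.
- We determine exactly when the contraction is strict in the Euclidean norm, which corrects the original statement.
- We show that the same identity proves the strongly convex extension of Yi et al. in a few more lines.

## 2. Preliminaries and Related Work

**Notations.** A sequence of $H$ controls in $\mathbb R^m$ is a vector $U\in\mathbb R^k$, where $k=mH$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The notation $D\succeq0$ (or $D\succ0$) means that $D$ is symmetric positive semidefinite (or definite). Then $D^{1/2}$ is its positive semidefinite square root, and $\|v\|_D=\|D^{1/2}v\|$. All limits of random variables are almost sure, so they also hold in probability.

### 2.1 Existing Proofs of MPPI Contraction

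Yi et al. (2024, Appendix A.1) compute the expected numerator and denominator of the update separately. The determinants and exponential factors then cancel in the quotient. Their cost bound is obtained by inserting $D^{1/2}D^{-1/2}$, which requires $D\succ0$, although the theorem assumes only $D\succeq0$.

The simplest earlier argument we know uses the classical fact that a Gaussian density times a Gaussian weight is again Gaussian. It appears in Yoon and Kim (2026, Proposition 1), Ito et al. (2026, equation (6)) and Fu and Ning (2026, Proposition D.4); see also Schramm et al. (2026). Written out, it has three steps:

1. Add the two quadratic exponents, which requires $\Sigma^{-1}$.
2. Complete the square to obtain a Gaussian with covariance $(\Sigma^{-1}+\frac2\lambda D)^{-1}$.
3. Rearrange its mean into an expression in $(I+\frac2\lambda\Sigma D)^{-1}$.

Our proof replaces these steps with the single identity (10), whose only cost-specific input is the formula for $\nabla J$.

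### 2.2 Gaussian Integration by Parts

The tool we use is Stein's identity (Stein, 1981), whose short proof we include. Its use for exponentially weighted means is also known. The closest work is that of Darbon and Langlois (2021, Section 4), who express posterior means through averaged gradients of a convex function and derive mean-square estimates. Morales et al. (2026) prove related estimates for the distance between such a mean and a proximal point. We claim no credit for these techniques. Our contribution is the resulting proof of the MPPI theorem and the correction of its statement.

## 3. Problem Formulation

Let $J(U)$ be the total cost of a control sequence, with the states eliminated through the dynamics. Fix $\lambda>0$, $\Sigma\succeq0$ and $U_{\rm in}\in\mathbb R^k$. Let $U_1,U_2,\dots$ be independent copies of $\mathcal U\sim\mathcal N(U_{\rm in},\Sigma)$. One MPPI step with $N$ samples returns

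$$
U_{\rm out}=\frac{\sum_{i=1}^N U_i\,e^{-J(U_i)/\lambda}}{\sum_{i=1}^N e^{-J(U_i)/\lambda}}. \tag{1}
$$

As in Yi et al., $J$ has a minimizer $U^*$, and we set $J^*=J(U^*)$. If there are several minimizers, fix any one. We study (1) as $N\to\infty$.

## 4. Main Theoretical Results

Where does the update converge, and in what sense is its limit better than its input? Section 4.1 answers both questions for quadratic costs. Section 4.2 carries the method to strongly convex costs. Complete proofs are in Appendix A.

### 4.1 Convergence Analysis for Quadratic $J(U)$

Let $J(U)=U^\top DU+U^\top d$ with $D\succeq0$. Since $\nabla J(U^*)=0$,

$$
\nabla J(U)=2D(U-U^*),\qquad J(U)-J^*=\|U-U^*\|_D^2. \tag{2}
$$

The rates involve two matrices,

$$
A=I+\tfrac2\lambda\Sigma D,\qquad B=I+\tfrac2\lambda D^{1/2}\Sigma D^{1/2}\succeq I.
$$

**Theorem 1** (Theorem 1 of Yi et al., in corrected form). *The matrix $A$ is invertible, and as $N\to\infty$,*

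$$
U_{\rm out}\to\bar U=U^*+A^{-1}(U_{\rm in}-U^*). \tag{3}
$$

*If $U_{\rm in}\ne U^*$, the control error satisfies*

$$
\frac{\|U_{\rm out}-U^*\|}{\|U_{\rm in}-U^*\|}\to
\frac{\|A^{-1}(U_{\rm in}-U^*)\|}{\|U_{\rm in}-U^*\|}\le\|A^{-1}\|, \tag{4}
$$

*with equality for some $U_{\rm in}$. For every $U_{\rm in}$, the cost satisfies*

$$
J(U_{\rm out})-J^*\to J(\bar U)-J^*\le\big(J(U_{\rm in})-J^*\big)\,\|B^{-2}\|. \tag{5}
$$

The idea is as follows. Integration by parts shows that MPPI moves by $-\Sigma/\lambda$ times the weighted average of $\nabla J$. The average of an affine function is its value at the average point. Hence $\bar U=U_{\rm in}-\frac1\lambda\Sigma\nabla J(\bar U)$, and solving this equation gives (3).

The next result says when the rates are below one.

**Corollary 2** (Strict contraction).

*(a) If $\Sigma\succ0$, there is $\rho<1$, independent of $U_{\rm in}$, such that $\|\bar U-U^*\|_D\le\rho\,\|U_{\rm in}-U^*\|_D$. If also $D\succ0$, one can take $\rho=\|B^{-1}\|<1$.*

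*(b) If $\Sigma\succ0$ and $D\succ0$ commute, then $\|A^{-1}\|=\|B^{-1}\|<1$.*

*(c) In general, $\|A^{-1}\|<1$ if and only if $\Sigma D+D\Sigma+\frac2\lambda D\Sigma^2D\succ0$.*

For $D\succ0$, part (b) covers both isotropic MPPI and the CoVO-MPC choice $\Sigma\propto D^{-1/2}$. For arbitrary $\Sigma,D\succ0$, the condition in (c) holds once $\lambda$ is small enough.

The cost bound (5) is exactly that of Yi et al., and (3) and (4) are what their appendix derives. Their printed statement says instead that the ratio in (4) converges to $\|A^{-1}\|$ itself, and that $\|A^{-1}\|<1$ whenever $D\succeq0$. Neither assertion holds in general.

**Example 1** (The correction is necessary). Take $k=2$, $d=0$ and $U^*=0$.

*(i) The limit can be smaller than the norm.* Let $\lambda=2$, $\Sigma=I$, $D=\operatorname{diag}(1,3)$ and $U_{\rm in}=(0,1)^\top$. Then $A=\operatorname{diag}(2,4)$. The ratio tends to $1/4$, while $\|A^{-1}\|=1/2$.

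*(ii) A singular $D$ rules out $\|A^{-1}\|<1$.* If $Dv=0$ and $v\ne0$, then $A^{-1}v=v$.

*(iii) The Euclidean error can grow even when $\Sigma,D\succ0$.* Let $\lambda=20$ and

$$
\Sigma=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\quad
D=\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad\text{so that}\quad
A=\frac1{10}\begin{pmatrix}9&-3\\3&18\end{pmatrix}.
$$

The input $U_{\rm in}=(9,3)^\top$ gives $\bar U=(10,0)^\top$. The squared error rises from $90$ to $100$, although the cost falls from $153$ to $100$.

### 4.2 Generalization Beyond the Quadratic $J(U)$

For a non-quadratic cost there is no square to complete, but integration by parts still applies. The following result is not used in the proof of Theorem 1.

**Theorem 3** (Strongly convex $J$). *Let $\Sigma\succ0$, and let $J$ be $\beta$-strongly convex with an $L$-Lipschitz gradient. Put $\gamma=\beta+\lambda/\|\Sigma\|$. Then $U_{\rm out}$ converges to a deterministic point $\bar U$ with*

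$$
\|\bar U-U^*\|\le\frac{\lambda\|\Sigma^{-1}\|}{\gamma}\,\|U_{\rm in}-U^*\|+\sqrt{\frac{k\lambda}{\gamma}}. \tag{6}
$$

This recovers Theorem 4 of Yi et al. with half their coefficient of $\|U_{\rm in}-U^*\|$. Since $\beta\le\gamma$ and $\beta\le L$, the last term is at most $\sqrt{kL}\,\sqrt\lambda/\beta$, an explicit form of their $O(\sqrt\lambda/\beta)$ error. The estimate is of the same kind as those credited in Section 2.2.

## 5. Limitations and Future Work

Like the original theorem, these results concern one unconstrained update with infinitely many samples. We do not treat the covariance design or nonlinear residual results of Yi et al. Finite-sample and closed-loop behavior are studied by Yoon and Kim (2026). With hard input constraints, integration by parts produces a boundary term, and using it to obtain sharp constrained rates is a natural next step.

## References

- J. Darbon and G. P. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations. *Journal of Mathematical Imaging and Vision*, 2021. arXiv:2003.05572.
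- Z. Fu and N. Ning. Control-geometry straightening for sampling-based latent planning. arXiv:2609.35603, 2026.
- J. Ito, K. Honda and Y. Wasa. Exploration as feedback in model predictive path integral control. arXiv:2611.19252, 2026.
- D. Morales, P. Pérez-Aros and E. Vilches. Convergence rates for stochastic proximal and projection estimators. arXiv:2602.06750, 2026.
- F. Schramm, F. Nguimatsia Tiofack, N. Perrin-Gilbert, M. Toussaint and J. Carpentier. Variance-reduced model predictive path integral via quadratic model approximation. arXiv:2602.03639, 2026.
- C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.
- G. Williams et al. Aggressive driving with model predictive path integral control. *ICRA*, 1433–1440, 2016.
- G. Williams et al. Information theoretic MPC for model-based reinforcement learning. *ICRA*, 1714–1721, 2017.
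- Z. Yi, C. Pan, G. He, G. Qu and G. Shi. CoVO-MPC: Theoretical analysis of sampling-based MPC and optimal covariance design. *L4DC*, PMLR 242:1122–1135, 2024. arXiv:2401.07369.
- H.-J. Yoon and H. Kim. Finite-sample closed-loop stability of model predictive path integral control for linear time-invariant systems. arXiv:2607.04006, 2026.

## Appendix A. Proof Details

### A.1 Proof Details for Quadratic $J(U)$

**Lemma 4** (Stein's identity). *If $f:\mathbb R^k\to\mathbb R$ is $C^1$, and $f$ and $\nabla f$ grow at most polynomially, then*

$$
\mathbb E[(\mathcal U-U_{\rm in})f(\mathcal U)]=\Sigma\,\mathbb E[\nabla f(\mathcal U)]. \tag{7}
$$

**Proof.** Write $\mathcal U=U_{\rm in}+\Sigma^{1/2}Z$, where $Z$ has the standard normal density $\varphi$. Since $z\varphi(z)=-\nabla\varphi(z)$, integrating by parts in each coordinate gives $\mathbb E[Zf(\mathcal U)]=\Sigma^{1/2}\mathbb E[\nabla f(\mathcal U)]$. The growth condition makes the integrals finite and the boundary terms zero. Multiply by $\Sigma^{1/2}$. ∎

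**Proof of Theorem 1.** Put $w=e^{-(J-J^*)/\lambda}$, so that $0<w\le1$. Inside expectations, $w$ and $\nabla w$ are evaluated at $\mathcal U$. Using $w$ as the weight does not change (1). The strong law of large numbers, applied to the numerator and the denominator, gives

$$
U_{\rm out}\to\bar U:=\mathbb E[\mathcal U w]\,/\,\mathbb E[w]. \tag{8}
$$

By (2),

$$
\nabla w(U)=-\tfrac2\lambda D(U-U^*)\,w(U), \tag{9}
$$

which grows at most linearly. So (7) with $f=w$ reads

$$
\mathbb E[(\mathcal U-U_{\rm in})w]=-\tfrac2\lambda\Sigma D\,\mathbb E[(\mathcal U-U^*)w]. \tag{10}
$$

Dividing by $\mathbb E[w]$ gives $\bar U-U_{\rm in}=-\frac2\lambda\Sigma D(\bar U-U^*)$, that is,

$$
A(\bar U-U^*)=U_{\rm in}-U^*. \tag{11}
$$

Since $U_{\rm in}$ is arbitrary, (11) shows that the square matrix $A$ is onto, hence invertible. This proves (3). Statement (4) and its equality case follow from the definition of the operator norm.

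For the cost, multiply (11) by $D^{1/2}$ and use $D^{1/2}A=BD^{1/2}$:

$$
B\,D^{1/2}(\bar U-U^*)=D^{1/2}(U_{\rm in}-U^*). \tag{12}
$$

Hence $\|\bar U-U^*\|_D^2\le\|B^{-1}\|^2\,\|U_{\rm in}-U^*\|_D^2$. As $B$ is symmetric, $\|B^{-1}\|^2=\|B^{-2}\|$. By (2) and the continuity of $J$, this is (5). ∎

**Proof of Corollary 2.** (a) The case $D=0$ is trivial. Otherwise let $R$ be the range of $D^{1/2}$, which $B$ maps into itself. For nonzero $y\in R$ we have $D^{1/2}y\ne0$, so $y^\top By>\|y\|^2$. Thus the least eigenvalue $b$ of $B$ on $R$ exceeds one, and (12) gives the claim with $\rho=1/b$. If $D\succ0$, then $R=\mathbb R^k$ and $1/b=\|B^{-1}\|$.

(b) If $\Sigma$ commutes with $D$, it commutes with $D^{1/2}$. Then $A=B$, and (a) applies.

(c) The inequality $\|A^{-1}\|<1$ is equivalent to $A^\top A-I\succ0$, and

$$
A^\top A-I=\tfrac2\lambda\big(\Sigma D+D\Sigma+\tfrac2\lambda D\Sigma^2D\big).\qquad ∎
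$$

### A.2 Proof Details for Non-Quadratic $J(U)$

**Proof of Theorem 3.** Define $w$ as above. The limit (8) still holds, because it used only $0<w\le1$. Write

$$
\langle Y\rangle=\frac{\mathbb E[Yw]}{\mathbb E[w]},\qquad X=\mathcal U-U^*,\qquad v=U_{\rm in}-U^*,\qquad r=\langle\|X\|^2\rangle^{1/2}.
$$

Jensen's inequality gives $\|\bar U-U^*\|=\|\langle X\rangle\|\le r$, so it suffices to bound $r$.

Since $\nabla J$ is Lipschitz, Lemma 4 applies to $f(U)=(U-U^*)_j\,w(U)$ for each coordinate $j$. Multiply (7) by $\lambda\Sigma^{-1}/\mathbb E[w]$, take the $j$-th coordinate, and sum over $j$. The result is

$$
\lambda\,\langle X^\top\Sigma^{-1}(X-v)\rangle=k\lambda-\langle X^\top\nabla J(\mathcal U)\rangle.
$$

Strong convexity gives $X^\top\nabla J(\mathcal U)\ge\beta\|X\|^2$. Also, $X^\top\Sigma^{-1}X\ge\|X\|^2/\|\Sigma\|$. Therefore

$$
\gamma r^2\le\lambda\,\langle X\rangle^\top\Sigma^{-1}v+k\lambda\le\lambda\|\Sigma^{-1}\|\,\|v\|\,r+k\lambda.
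$$

For $p,q\ge0$, the inequality $r^2\le pr+q$ implies $r\le p+\sqrt q$. Taking $p=\lambda\|\Sigma^{-1}\|\|v\|/\gamma$ and $q=k\lambda/\gamma$ proves (6). ∎
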